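\documentclass[runningheads,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\spnewtheorem{ass}{Assumption}[section]{\bfseries}{\itshape}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Kd}{\mathcal{K}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\hw}{\widehat{\omega}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hT}{\widehat{T}}

\begin{document}
\title{Context Lipschitz Continuity of Value Functions without Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Context Lipschitz Continuity without Value Iteration}
\institute{}
\maketitle

\begin{abstract}
Transferring a policy between tasks is justified when similar tasks give it
similar values. Sabbioni, Corda and Restelli proved a guarantee of this kind for
Lipschitz Contextual Markov Decision Processes: the action-value function is
Lipschitz in the context, with an explicit constant. Their proof, like the
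shortest one we can assemble from the literature, depends on a separate
regularity theorem for the value function, obtained by induction and a passage
to the limit. In this paper, we give a proof without that stage. We consider the
length $m$ of the shortest detour between two action-value functions through a
Lipschitz function. One Bellman step gives $m\le\gamma m+\varepsilon$, and the
theorem follows with its original constant. The regularity theorem is a special
case, and the companion bound on the policy gradient follows by a change of
reward.
\end{abstract}

\section{Introduction}
In Reinforcement Learning, the environment is usually described by a Markov
Decision Process (MDP, \cite{puterman}), and a policy is judged by the
discounted reward it collects. When the dynamics and the reward depend on an
external parameter, such as the load carried by a robot, the agent faces a
family of environments, called a Contextual MDP (CMDP, \cite{hallak}). A basic
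question is then how much the value of a fixed policy can change with the
context. The main theorem of Sabbioni, Corda and Restelli
\cite[Section~5]{sabbioni} answers it for Lipschitz models. Their proof imports
the Lipschitz continuity of the value function in the state, runs a further
induction along value iteration, and takes the limit of a recurrence for the
constants.

Our contribution is a proof of this theorem that uses no induction, no
convergence of value iteration, and no prior regularity of the value functions.
After fixing the setting (Section~\ref{sec:pre}), we state the theorem and
explain the idea (Section~\ref{sec:clc}). We also recover the gradient bound of
\cite{sabbioni}, with the same constant and without its lemmas on occupancy
measures. Finally, we discuss what is saved with respect to earlier arguments
(Section~\ref{sec:conc}). Complete proofs are in Appendix~\ref{app:proofs}.

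\section{Related work}\label{sec:rel}
The dependence of values on the transition model is a classical subject
\cite{muller}, and bounds of this type are often called simulation lemmas
\cite{kearns}. For the Kantorovich distance, the usual argument has two stages.
The \emph{regularity stage} shows that one of the two value functions is
Lipschitz \cite{hinderer,rachelson,pirotta}. The \emph{comparison stage} uses it
as a test function for the two transition kernels and subtracts the Bellman
equations. This is the scheme of Gelada et al.\
\cite[Lemmas~1 and~2]{gelada}. It is also followed by Zhou, Song and Y\"uksel
\cite[Theorem~2.4 and Section~2.4]{zhou} for optimal values, and by Dann,
Mansour and Mohri \cite[Corollary~7]{dann} for learned simulators. The shortest
earlier route we know to the theorem of \cite{sabbioni}, and the closest to
ours, combines the regularity theorem of Rachelson and Lagoudakis
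\cite{rachelson} with the comparison lemma of \cite{gelada}.

A different approach works with state distributions. Asadi, Misra and Littman
\cite{asadi} bound the distance between the $t$-step distributions by induction,
and then sum a double series. For the gradient,
\cite[Appendix~A.2]{sabbioni} compares discounted occupancy measures, following
\cite{pirotta}. That argument moves a Kantorovich distance from one side of an
inequality to the other, so on unbounded spaces this distance must first be
shown to be finite.

Our ingredients are known. The one-step estimates are the ones behind
\cite{rachelson,gelada,sabbioni}. The main inequality merges two standard facts
about contractions: a nonempty closed invariant set contains the fixed point
\cite[Section~3.2]{stokey}, and nearby contractions have nearby fixed points.
Bounding a distance by a fraction of itself through the triangle inequality is
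the device of the simulation lemma and of Palais's proof of the contraction
principle \cite{palais}, and replacing iteration by an infimum is familiar in
fixed-point theory. What we have not seen elsewhere is the use of the
quantity~\eqref{eq:m} below to do the work of both stages at once. The view of
the policy gradient as a value function goes back to the proof of the Policy
Gradient Theorem \cite{sutton}; see also \cite{tosatto}.

\section{Preliminaries}\label{sec:pre}
An MDP $\langle\Ss,\As,P,R,\gamma,\mu\rangle$ consists of metric spaces $\Ss$
and $\As$ of states and actions, with their Borel $\sigma$-algebras, a
transition kernel $P$, a measurable reward with $|R|\le R_{\max}$, a discount
factor $\gamma\in[0,1)$, and an initial distribution $\mu$. We write $z=(s,a)$
and give $\Ss\times\As$ the metric
$d(z,\bar z)=d_\Ss(s,\bar s)+d_\As(a,\bar a)$.\footnote{The upper bounds use
only $d\le d_\Ss+d_\As$, so they hold for the Euclidean and maximum product
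metrics as well.} A policy $\pi$ is a Markov kernel from $\Ss$ to $\As$. If
$z_0,z_1,\dots$ are the state-action pairs it generates, its action-value
function and expected return are
\[
Q^\pi(z)\coloneqq\mathbb{E}\Big[\sum_{t\ge0}\gamma^tR(z_t)\,\Big|\,z_0=z\Big],
\qquad
j(\pi)\coloneqq\iint Q^\pi(s,a)\,\pi(da|s)\,\mu(ds).
\]
Throughout, $\|\cdot\|$ is the supremum norm. In particular,
$\|Q^\pi\|\le R_{\max}/(1-\gamma)$.

\vspace{0.15cm}
\textit{Lipschitz MDP.}
A real function is $L$-Lipschitz continuous ($L$-LC) if its increments are at
most $L$ times the distance between the arguments. As in \cite{sabbioni}, the
Kantorovich distance $\Kd(p,q)$ between probability measures is the supremum of
$|\int g\,d(p-q)|$ over $1$-LC functions $g$. By scaling, every bounded $L$-LC
function $g$ satisfies
\begin{equation}\label{eq:K}
\Big|\int g\,dp-\int g\,dq\Big|\le L\,\Kd(p,q).
\end{equation}
The following conditions come from \cite{rachelson,pirotta}.

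\begin{ass}\label{ass:mdp}
The MDP is $(L_P,L_r)$-LC: for all $z,\bar z\in\Ss\times\As$,
\[
\Kd\big(P(\cdot|z),P(\cdot|\bar z)\big)\le L_P\,d(z,\bar z),\qquad
|R(z)-R(\bar z)|\le L_r\,d(z,\bar z).
\]
\end{ass}

\begin{ass}\label{ass:pi}
The policy is $L_\pi$-LC: for all $s,\bar s\in\Ss$,
\[
\Kd\big(\pi(\cdot|s),\pi(\cdot|\bar s)\big)\le L_\pi\,d_\Ss(s,\bar s).
\]
\end{ass}

\textit{Contextual MDP.}
A CMDP $\mathscr{M}$ assigns an MDP
$\mathcal{M}_\omega=\langle\Ss,\As,P_\omega,R_\omega,\gamma,\mu\rangle$ to each
point $\omega$ of a metric space $(\Omega,d_\Omega)$. We denote its action-value
functions by $Q^\pi_\omega$ and its returns by $j_\omega(\pi)$.

\section{Context Lipschitz Continuity}\label{sec:clc}
Different tasks are linked by the smoothness condition of \cite{sabbioni}.

\begin{ass}\label{ass:clc}
The CMDP is $(L_{\omega_P},L_{\omega_r})$-Context Lipschitz Continuous (CLC):
for all $z\in\Ss\times\As$ and $\omega,\hw\in\Omega$,
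\begin{align*}
\Kd\big(P_\omega(\cdot|z),P_{\hw}(\cdot|z)\big)
  &\le L_{\omega_P}\,d_\Omega(\omega,\hw),\\
|R_\omega(z)-R_{\hw}(z)|&\le L_{\omega_r}\,d_\Omega(\omega,\hw).
\end{align*}
\end{ass}

\begin{theorem}\label{thm:main}
Let $\mathscr{M}$ be $(L_{\omega_P},L_{\omega_r})$-CLC and let $\pi$ be
$L_\pi$-LC. Fix a context $\omega$ such that $\mathcal{M}_\omega$ is
$(L_P,L_r)$-LC, with constants that may depend on $\omega$, and
\begin{equation}\label{eq:cond}
\gamma L_P(1+L_\pi)<1.
\end{equation}
Set
\[
L_Q=\frac{L_r}{1-\gamma L_P(1+L_\pi)},\qquad
L_V=(1+L_\pi)L_Q,\qquad
L_{\omega_Q}=\frac{L_{\omega_r}+\gamma L_{\omega_P}L_V}{1-\gamma}.
\]
Then, for all $\hw\in\Omega$ and $z,\bar z\in\Ss\times\As$,
\begin{equation}\label{eq:main}
\big|Q^\pi_\omega(z)-Q^\pi_{\hw}(\bar z)\big|
\le L_Q\,d(z,\bar z)+L_{\omega_Q}\,d_\Omega(\omega,\hw).
\end{equation}
\end{theorem}

The case $\bar z=z$ is the theorem of \cite{sabbioni}, and the case $\hw=\omega$
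is the regularity theorem of \cite{rachelson}. Integrating the former over the
initial state and action gives
\begin{equation}\label{eq:return}
|j_\omega(\pi)-j_{\hw}(\pi)|\le L_{\omega_Q}\,d_\Omega(\omega,\hw).
\end{equation}
Condition~\eqref{eq:cond} is implicit in \cite{sabbioni}. It is absent from the
statement there, but it is a hypothesis of the lemma on which the proof rests,
and it says that the denominator of $L_V$ is positive.
Appendix~\ref{app:sharp} shows that it cannot be dropped, and that
$L_{\omega_Q}$ cannot be lowered.

The idea of the proof is the following. Assumption~\ref{ass:clc} compares the
two tasks only on Lipschitz test functions, and we do not know beforehand that
either value function is one. We therefore measure their distance along a detour
through the set $\Fs$ of bounded measurable $L_Q$-LC functions on
$\Ss\times\As$:
\begin{equation}\label{eq:m}
m\coloneqq\inf_{f\in\Fs}\Big(\|Q^\pi_\omega-f\|+\|f-Q^\pi_{\hw}\|\Big).
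\end{equation}
A Bellman step turns any such detour into another one, shorter by a factor
$\gamma$ up to the one-step error $\varepsilon$ between the tasks. Hence
$m\le\gamma m+\varepsilon$, which gives the theorem (Appendix~\ref{app:Q}).
Since the policy gradient is itself a return for a modified reward,
\eqref{eq:return} also shows that the gradient is Lipschitz in the context
(Appendix~\ref{app:grad}).

\section{Discussion and Limitations}\label{sec:conc}
We have derived the guarantees of \cite{sabbioni} from one inequality for one
real number. With respect to the original proof, this removes the imported
regularity lemma, the induction on the context constants, and the limit of their
recurrence. For the gradient, it removes both Kantorovich estimates on occupancy
measures.

The two-stage route of Section~\ref{sec:rel} is already short, so the saving
over it is smaller. We keep its one-step estimates, which are where the
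hypotheses enter, and add one term to its triangle inequality. In exchange, the
rest of the regularity stage disappears: there is no sequence of iterates, no
induction on their Lipschitz constants, no convergence to the value function,
and no transfer of the Lipschitz bound to a limit. No other tool takes their
place. In particular, we use neither couplings nor transport duality, and the
infimum in \eqref{eq:m} need not be attained.

The bounds themselves are not new, since \eqref{eq:main} also follows from its
two known special cases. Like \cite{sabbioni}, we assume bounded rewards, which
is what makes $m$ finite. The method of \cite{asadi} does not need this
assumption.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Lipschitz continuity of the action-value function}\label{app:Q}
For a bounded measurable $f$ on $\Ss\times\As$, the Bellman operator is given by
\[
T_\omega f(z)\coloneqq R_\omega(z)+\gamma\int v_f(s')\,P_\omega(ds'|z),
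\qquad
v_f(s)\coloneqq\int f(s,a)\,\pi(da|s).
\]
In every context, it satisfies
\begin{equation}\label{eq:bell}
T_\omega Q^\pi_\omega=Q^\pi_\omega,\qquad
\|T_\omega f-T_\omega g\|\le\gamma\|f-g\|.
\end{equation}
The equality follows by conditioning on the first transition. The inequality
holds because averaging does not increase the supremum norm.

\begin{proof}[of Theorem~\ref{thm:main}]
Write $T,Q$ for $T_\omega,Q^\pi_\omega$ and $\hT,\hQ$ for
$T_{\hw},Q^\pi_{\hw}$. Let $f\in\Fs$, that is, let $f$ be bounded, measurable
and $L_Q$-LC. By \eqref{eq:K} with $g=f(\bar s,\cdot)$ and
Assumption~\ref{ass:pi},
\begin{align*}
|v_f(s)-v_f(\bar s)|
&\le\int|f(s,a)-f(\bar s,a)|\,\pi(da|s)
   +L_Q\,\Kd\big(\pi(\cdot|s),\pi(\cdot|\bar s)\big)\\
&\le L_V\,d_\Ss(s,\bar s).
\end{align*}
So \eqref{eq:K} applies to $g=v_f$, and Assumptions~\ref{ass:mdp}
and~\ref{ass:clc} give, respectively,
\begin{align}
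|Tf(z)-Tf(\bar z)|
  &\le(L_r+\gamma L_PL_V)\,d(z,\bar z)=L_Q\,d(z,\bar z),\label{eq:inv}\\
|Tf(z)-\hT f(z)|
  &\le(L_{\omega_r}+\gamma L_{\omega_P}L_V)\,d_\Omega(\omega,\hw)
  \eqqcolon\varepsilon.\label{eq:eps}
\end{align}

The number $m=\inf_{f\in\Fs}\big(\|Q-f\|+\|f-\hQ\|\big)$ is finite, since
$0\in\Fs$. For every $f\in\Fs$ we have $Tf\in\Fs$ by \eqref{eq:inv}. Hence, by
\eqref{eq:bell} and \eqref{eq:eps},
\begin{align*}
m&\le\|Q-Tf\|+\|Tf-\hT f\|+\|\hT f-\hQ\|\\
 &\le\gamma\|Q-f\|+\varepsilon+\gamma\|f-\hQ\|.
\end{align*}
Taking the infimum over $f$ gives $m\le\gamma m+\varepsilon$, that is,
$m\le L_{\omega_Q}d_\Omega(\omega,\hw)$. Finally, every $f\in\Fs$ satisfies
\[
|Q(z)-\hQ(\bar z)|\le\|Q-f\|+L_Q\,d(z,\bar z)+\|f-\hQ\|,
\]
so the left-hand side is at most $L_Q\,d(z,\bar z)+m$. \qed
\end{proof}

\subsection{Lipschitz continuity of the gradient}\label{app:grad}
Let $\pi=\pi_\theta$ be a parametric policy. Fix $\theta$ and a coordinate $i$,
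and let $u(s,a)\coloneqq\nabla_{\theta_i}\log\pi_\theta(a|s)$. In
\cite{sabbioni}, the $i$-th component of the gradient is the expectation of
$uQ^\pi_\omega$ under the normalized discounted occupancy measure, namely
\[
G_\omega\coloneqq(1-\gamma)\,
\mathbb{E}\Big[\sum_{t\ge0}\gamma^t\,u(z_t)\,Q^\pi_\omega(z_t)\Big],
\]
where the trajectory follows $\pi$ in $\mathcal{M}_\omega$ from
$s_0\sim\mu$.\footnote{We keep this normalization so that the constants can be
compared. With $j_\omega$ as in Section~\ref{sec:pre}, the Policy Gradient
Theorem \cite{sutton} reads $\nabla_{\theta_i}j_\omega=G_\omega/(1-\gamma)$.}
The next statement is the theorem of \cite[Appendix~A.2]{sabbioni}.

\begin{theorem}\label{thm:grad}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $u$ is $L_u$-LC and
$\|u\|\le M$. Set
\[
L_\eta=\frac{R_{\max}}{1-\gamma}L_u+ML_Q,\qquad
L_\delta=\frac{\gamma L_{\omega_P}}{1-\gamma L_P(1+L_\pi)}.
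\]
Then, for all $\hw\in\Omega$,
\[
|G_\omega-G_{\hw}|\le
\big(ML_{\omega_Q}+L_\eta(1+L_\pi)L_\delta\big)\,d_\Omega(\omega,\hw).
\]
\end{theorem}

\begin{proof}
Keep only the contexts $\omega$ and $\hw$, and replace their rewards by the
bounded functions $\eta_\omega=uQ^\pi_\omega$ and $\eta_{\hw}=uQ^\pi_{\hw}$. The
returns of $\pi$ in this new CMDP are $G_\omega/(1-\gamma)$ and
$G_{\hw}/(1-\gamma)$. By Theorem~\ref{thm:main},
\begin{align*}
|\eta_\omega(z)-\eta_\omega(\bar z)|
 &\le\|Q^\pi_\omega\|\,|u(z)-u(\bar z)|
   +M\,|Q^\pi_\omega(z)-Q^\pi_\omega(\bar z)|\le L_\eta\,d(z,\bar z),\\
\|\eta_\omega-\eta_{\hw}\|&\le ML_{\omega_Q}\,d_\Omega(\omega,\hw).
\end{align*}
Thus the new CMDP satisfies the hypotheses of Theorem~\ref{thm:main}, with
$L_\eta$ in place of $L_r$ and $ML_{\omega_Q}$ in place of $L_{\omega_r}$.
Applying \eqref{eq:return} to it and multiplying by $1-\gamma$ gives the claim.
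\qed
\end{proof}

\subsection{Sharpness of the constant and of the condition}\label{app:sharp}
This example is not used in the proofs above. It is a bounded-reward version of
the observation in \cite{asadi} that linear deterministic models are extremal.
Take $\Ss=\As=[0,\infty)$, $\Omega=[0,1]$ and $L_r,L_{\omega_P}>0$, with the
deterministic policy, transition and reward
\[
a=L_\pi s,\qquad s'=L_P(s+a)+L_{\omega_P}\omega,\qquad
R_\omega(s,a)=\min\{1,L_r(s+a)\}+L_{\omega_r}\omega.
\]
Assumptions~\ref{ass:mdp}, \ref{ass:pi} and~\ref{ass:clc} hold with the
displayed constants. Put $\kappa=L_P(1+L_\pi)$. Starting from $z_0=(0,0)$, the
state at time $t$ is $s_t=L_{\omega_P}\omega\sum_{k=0}^{t-1}\kappa^k$. Hence
$Q^\pi_0(z_0)=0$ and, for $\omega>0$,
\[
\frac{Q^\pi_\omega(z_0)-Q^\pi_0(z_0)}{\omega}
=\frac{L_{\omega_r}}{1-\gamma}
+\sum_{t\ge1}\gamma^t\min\Big\{\frac1\omega,\;
L_r(1+L_\pi)L_{\omega_P}\sum_{k=0}^{t-1}\kappa^k\Big\}.
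\]
By monotone convergence, as $\omega\downarrow0$ this ratio increases to
\[
\frac{1}{1-\gamma}\Big(L_{\omega_r}
+\gamma L_{\omega_P}L_r(1+L_\pi)\sum_{k\ge0}(\gamma\kappa)^k\Big).
\]
If \eqref{eq:cond} holds, the limit is $L_{\omega_Q}$, so no smaller constant is
valid in general. If \eqref{eq:cond} fails, the limit is infinite, and the
action-value function is not Lipschitz in the context.

\end{document}
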